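# The largest risk reduction compatible with dominating the maximum likelihood estimator of a covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scale-equivariant estimators of a $p\times p$ normal covariance matrix, based on $n\ge p$ observations with known mean, whose entropy risk nowhere exceeds that of the maximum likelihood estimator (MLE). Rajaratnam and Vincenzi built four such estimators for $p=2$ by bounding Stein's unbiased estimator of risk pointwise. Their relative risk reduction is $O(n^{-1/2})$. We study the best possible reduction as $n\to\infty$ with $p$ fixed. For $p=2$ it is asymptotic to $\ln\ln n/(3\ln n)$. The best reduction at the identity that a pointwise bound can certify is asymptotic to $8/(3\ln n)$, and it is attained by a closed-form estimator that is minimax for all $n\ge2$. For $p\ge3$ we give a closed-form estimator that dominates the MLE for all $n\ge p$. Its reduction at the identity converges to the largest limit that a pointwise bound can certify, about 77% for $p=3$. As $p$ grows, this limit approaches the ceiling for scale-equivariant estimators at the rate $\exp\{-(1-\ln2)p^2/4+o(p^2)\}$, and no scale-equivariant estimator dominating the MLE improves the exponent.

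**Keywords:** Covariance estimation; Stein's estimator; Unbiased estimator of risk; Minimaxity

## 1. Introduction

The eigenvalues of a sample covariance matrix tend to be too dispersed, most visibly when the population matrix is close to a multiple of the identity. The isotonized estimator of Stein (1975, 1986) corrects this distortion and has very low risk in that degenerate case (Lin and Perlman, 1985). Elsewhere its risk can exceed that of the MLE.

Rajaratnam and Vincenzi (2016, Proposition 2) modified Stein's estimator for $p=2$ so that its unbiased estimator of risk stays below the risk of the MLE. Their four estimators dominate the MLE, but lose most of the improvement in the degenerate case when $n$ is large. They concluded that this loss is inherent in the unbiased-estimator-of-risk approach. They left open both the optimal modification and a construction for $p\ge3$.

Other dominating estimators are known in every dimension. They include the minimax estimators of James and Stein (1961), Takemura (1984), Dey and Srinivasan (1985) and Perron (1992), and the order-preserving modifications of Sheena and Takemura (1992). In their basic orthogonally invariant forms these rescale each eigenvalue of the MLE by $1+O(1/n)$, so their relative improvement vanishes for fixed $p$. For $p\ge3$, Dey and Srinivasan also add a James–Stein correction in the log-eigenvalues. Nonlinear shrinkage (Ledoit and Wolf, 2018) is optimal in a large-dimensional limit, which does not give finite-sample dominance.

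This paper asks how much a scale-equivariant estimator can gain if it must dominate the MLE. The answers, for fixed $p$ and $n\to\infty$, are collected in Theorem 1. For $p=2$ we find the optimal reduction with its exact constant. It tends to zero, whatever method is used to prove dominance, but only logarithmically. For $p\ge3$ it does not tend to zero, and we find the exact limit available to the pointwise approach at the identity. All these values are attained asymptotically by minimax estimators.

Several ideas come from the normal mean problem. Optimizing at one point under a bound on the maximum risk goes back to Hodges and Lehmann (1952) and Bickel (1983). Berger (1982) imposed the bound on the unbiased estimator of risk; our limit for $p\ge3$ is the gain of the positive-part James–Stein rule that arises there. Energy bounds and superharmonic functions are due to Brown (1971) and Stein (1981), and Komaki (2009) used superharmonic priors for prediction in the bivariate Wishart model. Linear shrinkage towards a multiple of the identity appears in Haff (1980) and Ledoit and Wolf (2004). The constant $1/3$ for $p=2$ comes from an extremal theorem of Siegel (1935).

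Section 2 sets out the risk identities. Section 3 states the upper bounds on the reduction, and Section 4 constructs estimators that attain them. Section 5 concludes. The longer proofs are in the appendices.

## 2. Stein's unbiased estimator of risk

Let $S\sim W_p(\Sigma,n)$ with $n\ge p\ge2$. Write $S=H\operatorname{diag}(l_1,\dots,l_p)H^t$ with $l_1>\dots>l_p$. Put $t_j=\ln l_j$, $\partial_j=\partial/\partial t_j$ and
$$k=\tfrac12p(p+1)-1,\qquad r=2(k-2)=(p-2)(p+3),\qquad \ell(z)=z-\ln(1+z).$$
The risk $R(\widehat\Sigma,\Sigma)$ is the expectation of the entropy loss $\operatorname{tr}(\widehat\Sigma\Sigma^{-1})-\ln\det(\widehat\Sigma\Sigma^{-1})-p$. The MLE $S/n$ has constant risk $K^{ml}\sim(k+1)/n$. Asymptotic notation refers to $n\to\infty$ with $p$ fixed, unless stated otherwise. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

An estimator is *scale equivariant* if $\widehat\Sigma(aS)=a\widehat\Sigma(S)$ for all $a>0$. If it is also orthogonally invariant, then
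$$\widehat\Sigma=n^{-1}H\operatorname{diag}\big(l_j(1+z_j)\big)H^t,$$
where the $z_j>-1$ depend only on ratios of sample eigenvalues. With $A_j=l_j(H^t\Sigma^{-1}H)_{jj}$, subtracting the loss of the MLE gives
$$R(\widehat\Sigma,\Sigma)-K^{ml}=\mathbb E\sum_j\big[(A_j/n-1)z_j+\ell(z_j)\big].\tag{1}$$
If the functions $\ln(1+z_j)$ are bounded and Lipschitz in $t$, the identity of Stein (1986) states that $R=\mathbb EF$, where
$$F=K^{ml}+\frac1n\sum_j\Big[z_j\sum_{i\ne j}\coth\frac{t_j-t_i}2+2\partial_jz_j\Big]+\sum_j\ell(z_j).\tag{2}$$

### 2.1. The MLE and the minimax risk

Let $d_j=n+p+1-2j$. The minimax risk is $K^{mm}=K^{ml}+\sum_j\ln(d_j/n)$ (James and Stein, 1961), so $0<K^{ml}-K^{mm}=O(n^{-2})$. The estimator of Dey and Srinivasan has $z_j=z_j^0:=n/d_j-1$. For it, (2) gives
$$F=K^{mm}-T,\qquad T=\sum_{i<j}\Big(\coth\frac{t_i-t_j}2-1\Big)\Big(\frac1{d_j}-\frac1{d_i}\Big)>0.\tag{3}$$

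The relative risk reduction is
$$\gamma(\widehat\Sigma,\Sigma)=1-R(\widehat\Sigma,\Sigma)/K^{ml}.$$
The $A_j$ are the diagonal entries of a symmetric matrix with the spectrum of a $W_p(I,n)$ matrix. Hence $\mathbb E\sum_j(A_j-n)^2\le np(p+1)$. By (1) and the Cauchy–Schwarz inequality,
$$\max_j|z_j|\le C/n\quad\Longrightarrow\quad\sup_\Sigma\gamma(\widehat\Sigma,\Sigma)\le O(n^{-1/2}).\tag{4}$$
This applies to the four estimators of Rajaratnam and Vincenzi, to $z^0$, and to the estimators of Takemura and Perron.

### 2.2. The fully pooled estimator

When Stein's algorithm pools all the eigenvalues, it returns $\bar lI/n$, where $\bar l=\operatorname{tr}S/p$. This corresponds to $z=y$, with
$$x_j=\bar l/l_j,\qquad y_j=x_j-1,\qquad Y=\sum_jy_j.$$
Since $\sum_jy_j/x_j=0$, we have $Y=\sum_jy_j^2/x_j$, and therefore $|y|^2\le x_pY$.

The derivation $\partial_y=\sum_jy_j\partial_j$ satisfies
$$\partial_yy_i=-x_iy_i,\qquad \partial_yY=-Y-|y|^2.\tag{5}$$
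We also have $\sum_jl_j^{-1}\sum_{i\ne j}\coth\frac{t_j-t_i}2=-(p-1)\sum_jl_j^{-1}$ and $\partial_jx_j=1/p-x_j$. Thus for $z=wy$, with $w$ a scalar function, (2) becomes
$$n(F-K^{ml})=-w\big[2k+(p+1)Y\big]+2\partial_yw+n\sum_j\ell(wy_j).\tag{6}$$
When $\Sigma=I$, the central limit theorem shows that $nY/2$ converges in law to $Q\sim\chi^2_k$.

### 2.3. The case $p=2$

Let $\rho=\frac12\ln(l_1/l_2)$, and let $\omega/2$ be the angle of the leading eigenvector. Regard $(\rho,\omega)$ as polar coordinates of a point $X$ of the hyperbolic plane, with area element $dA=\sinh\rho\,d\rho\,d\omega$. In the same way $\Sigma$ defines a point $\theta$. The distance $\delta$ from $X$ to $\theta$ satisfies
$$\cosh\delta=\frac{\operatorname{tr}(\Sigma^{-1}S)}{2\sqrt{\det(\Sigma^{-1}S)}}.$$
Integrating the scale out of the Wishart density shows that $X$ has density
$$f_\theta=\frac{n-1}{2\pi}\cosh^{-n}\delta$$
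with respect to $dA$. It also shows that $A_1+A_2\sim\chi^2_{2n}$ is independent of $X$. Moreover,
$$\frac{A_1-A_2}{A_1+A_2}=b_\theta:=\partial_\rho\ln\cosh\delta=-\frac{\partial_\rho f_\theta}{nf_\theta},\qquad|b_\theta|\le\tanh\delta.$$

Put $\eta=z_2-z_1$. For given $\eta$, the sum $\ell(z_1)+\ell(z_2)$ is smallest for the estimator with eigenvalues
$$\frac{l_1}{n(1+s)},\qquad\frac{l_2}{n(1-s)},\qquad\text{where } s=\frac{\eta}{1+\sqrt{1+\eta^2}}.\tag{7}$$
The minimum is
$$h(\eta)=\sqrt{1+\eta^2}-1-\ln\frac{1+\sqrt{1+\eta^2}}2 .$$
This function has derivative $s$ and convex conjugate $h^*(s)=-\ln(1-s^2)$. It is concave as a function of $\eta^2$, and $c\min(\eta^2,|\eta|)\le h(\eta)\le\eta^2/4$.

The estimator (7) preserves the order of the eigenvalues when $\eta\le\sinh2\rho$, with equality for full pooling. By (2), its unbiased estimator of risk is
$$F=K^{ml}+h(\eta)-\mathcal D\eta/n,\qquad\mathcal D\eta:=\eta'+\eta\coth\rho.\tag{8}$$

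Finally, put $\lambda=\frac12\ln n$ and $u=\sqrt n\,\rho(\cos\omega,\sin\omega)$, and let $\vartheta\in\mathbb R^2$ be the corresponding coordinates of $\theta$. Let $\varphi$ be the standard normal density. Expanding the hyperbolic law of cosines gives, uniformly for $|u|,|\vartheta|\le4\lambda$,
$$\text{density of }u=\varphi(u-\vartheta)\big(1+O(\lambda^4/n)\big),\qquad\sqrt n\,b_\theta=\Big\langle\frac u{|u|},u-\vartheta\Big\rangle+O(\lambda^3/n).\tag{9}$$

## 3. Limits on the risk reduction

Let $\mathcal C$ be the class of all scale-equivariant estimators with $R(\widehat\Sigma,\Sigma)\le K^{ml}$ for every $\Sigma$.

Let $\mathcal U\subset\mathcal C$ consist of the orthogonally invariant ones for which the $\ln(1+z_j)$ are bounded and Lipschitz in $t$, and $F\le K^{ml}$ almost everywhere. These are the estimators whose dominance is certified by the pointwise approach. Define
$$\gamma_{\mathcal C}(n,p)=\sup_{\widehat\Sigma\in\mathcal C}\sup_\Sigma\gamma(\widehat\Sigma,\Sigma),\qquad\gamma_{\mathcal U}(n,p)=\sup_{\widehat\Sigma\in\mathcal U}\gamma(\widehat\Sigma,I).$$

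A linear change of coordinates preserves $\mathcal C$ and moves any $\Sigma$ to $I$. Since the loss is convex, averaging an estimator over the orthogonal group also preserves $\mathcal C$ and does not increase the risk at $I$. In computing $\gamma_{\mathcal C}$, we may therefore take $\Sigma=I$ and $\widehat\Sigma$ orthogonally invariant.

**Proposition 1.** *For $p=2$,*
$$\gamma_{\mathcal U}(n,2)\le\frac{8+o(1)}{3\ln n},\qquad\gamma_{\mathcal C}(n,2)\le(1+o(1))\frac{\ln\ln n}{3\ln n}.$$

**Proof.** See Appendix A. □

For $p\ge3$, define
$$g_k=\mathbb E\big[(2k-Q)\mathbf 1\{Q<r\}\big],\qquad Q\sim\chi^2_k.$$

**Proposition 2.** *For every $p\ge3$, $\limsup_n\gamma_{\mathcal U}(n,p)\le g_k/(k+1)$. Furthermore, as $p\to\infty$,*
$$\frac k{k+1}-\limsup_{n\to\infty}\gamma_{\mathcal C}(n,p)\ge\exp\Big\{-\frac{1-\ln2}4p^2+o(p^2)\Big\}.$$

**Proof.** See Appendix B. □

The number $k/(k+1)$ is the limiting reduction at $I$ of the fully pooled estimator. By (1), that estimator has the least risk at $I$ among all scale-equivariant estimators, so $k/(k+1)$ is a ceiling.

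## 4. Estimators that attain the limits

### 4.1. Two dimensions

We work against the stricter benchmark $K^{mm}=K^{ml}+\ln(1-n^{-2})$. Let $\eta_*=2n/(n^2-1)$. Then $h'(\eta_*)=1/n$ and $h(\eta_*)=\eta_*/n+\ln(1-n^{-2})$. Concavity in $\eta^2$ gives
$$h(\eta)\le h(\eta_*)+\frac{\eta^2-\eta_*^2}{2n\eta_*}.$$
Substituting $\eta=2\eta_*v$ in (8), we obtain
$$K^{mm}-F\ge\frac4{n^2-1}\,\sigma[v],\qquad\sigma[v]:=\mathcal Dv-v^2-\tfrac14.\tag{10}$$

Put $\tau=\tanh(\rho/2)$. Suppose that a function $M(\rho)\ge2$ satisfies $0\le-M'\le1/\sinh\rho$, and let $\Delta M=\mathcal DM'$ be its Laplacian. Since $\mathcal D\tau=1$ and $\tau/\sinh\rho=(1-\tau^2)/2$,
$$\sigma\Big[\frac\tau2-\frac{M'}M\Big]=\frac{1-\tau^2}4+\frac{\tau M'}M-\frac{\Delta M}M\ge-\frac{\Delta M}M.\tag{11}$$

The function $G=\ln\coth(\rho/2)$ has $G'=-1/\sinh\rho$ and $\Delta G=0$. Taking $M=2+G$, and truncating at full pooling, leads to the estimator $\widehat\Sigma^G$ given by (7) with
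$$\eta=\min\Big\{\sinh2\rho,\ \frac{4n}{n^2-1}\Big(\frac12\tanh\frac\rho2+\frac1{(2+\ln\coth\frac\rho2)\sinh\rho}\Big)\Big\}.\tag{12}$$

On the second branch, $\sigma[v]\ge0$ by (11). On the first branch, $v=\sinh(2\rho)/(2\eta_*)$, so
$$\mathcal Dv\ge2v\coth\rho,\qquad\mathcal Dv\ge2/\eta_*\ge3/2.$$
There $v$ is also at most its value on the second branch, which is at most $\frac12\coth\rho$. Hence $\sigma[v]\ge\frac12\mathcal Dv-\frac14>0$. Thus $F\le K^{mm}$ almost everywhere, for every $n\ge2$.

To evaluate the gain at $I$, fix $\varepsilon\in(0,1)$. For large $n$, the first branch is used whenever $n\rho^2\le2(1-\varepsilon)/\lambda$. This event has probability asymptotic to $(1-\varepsilon)/\lambda$. On it, (8) gives $K^{ml}-F\ge(4-o(1))/n$. Since $K^{ml}\sim3/n$ and $\varepsilon$ is arbitrary,
$$\gamma(\widehat\Sigma^G,I)\ge\frac{8-o(1)}{3\ln n}.\tag{13}$$

To gain more at $I$, we must let $F$ exceed $K^{ml}$ in places. This can be done without losing minimaxity.

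**Proposition 3.** *For $p=2$ and large $n$, there are minimax, order-preserving estimators of the form (7) with $\gamma(\widehat\Sigma,I)\ge(1-o(1))\ln\ln n/(3\ln n)$.*

**Proof.** See Appendix C. □

### 4.2. Three or more dimensions

For $p\ge3$, define
$$\widehat\Sigma^{L}=\frac{(1-w)S+w\bar lI}n,\qquad w=\min\Big\{1,\frac{2(p-2)(p+3)}{nY(1+3y_p)}\Big\}.\tag{14}$$
This estimator is positive definite and preserves the order of the eigenvalues. The functions $\ln(1+wy_j)$ are bounded and Lipschitz in $t$.

We bound the terms of (6). Put $\beta=3y_p/(1+3y_p)$. The inequality $\ell(wy_j)\le w^2y_j^2/(2\min(1,x_j))$ gives
$$n\sum_j\ell(wy_j)\le\tfrac12nw^2x_pY\le wr\big(1-\tfrac23\beta\big).$$
By (5) and $|y|^2\le x_pY$,
$$2\partial_yw\le2w\big[2+y_p+\beta(1+y_p)\big]=w\big[4+4y_p+\tfrac43\beta\big].$$
Let $s=1-1/x_p\in(0,1)$, so that $\beta=3s/(1+2s)$. Since $2k=r+4$ and $p+1\ge4$, equation (6) yields
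$$\frac{n(F-K^{ml})}w\le4(y_p-Y)-\frac{2(r-2)s}{1+2s}.$$

Now $\sum_{j<p}1/x_j=p-1+s$. The Cauchy–Schwarz inequality therefore gives $y_p-Y\le(p-1)s/(p-1+s)$.

For $p=3$ we have $r=6$, and the bound is at most $8s/(2+s)-8s/(1+2s)<0$. For $p\ge4$ we have $r\ge14$, and it is at most $4s-8s<0$. Thus $F<K^{ml}$ almost everywhere, for every $n\ge p\ge3$.

Now take $\Sigma=I$. For every $r'<r$ and large $n$, we have $w=1$ on $\{nY/2\le r'\}$. On that event (6) gives $n(K^{ml}-F)=2k-nY/2+o(1)$. Elsewhere $K^{ml}-F\ge0$. Letting $r'\uparrow r$, we obtain
$$\liminf_{n\to\infty}\gamma(\widehat\Sigma^L,I)\ge\frac{g_k}{k+1}.\tag{15}$$

The same limit is compatible with minimaxity.

**Proposition 4.** *For each $p\ge3$ and large $n$, there are minimax estimators in $\mathcal U$ that satisfy (15).*

**Proof.** See Appendix C. □

Finally, $2k-Q\le4$ on $\{Q\ge r\}$. Chernoff's bound gives, as $k\to\infty$,
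$$k-g_k=\mathbb E\big[(2k-Q)\mathbf 1\{Q\ge r\}\big]\le4\,\mathbb P(Q\ge r)\le e^{-(1-\ln2)k/2+o(k)}.$$
Combining this bound with (13), (15) and Propositions 1–4 proves the main result.

**Theorem 1.** *Let $S\sim W_p(\Sigma,n)$ with $n\ge p$, and use the entropy loss.*

*(a) Let $p=2$. The estimator $\widehat\Sigma^G$ is order preserving and minimax, and hence dominates the MLE, for every $n\ge2$. As $n\to\infty$,*
$$\gamma(\widehat\Sigma^G,I)\sim\gamma_{\mathcal U}(n,2)\sim\frac8{3\ln n},\qquad\gamma_{\mathcal C}(n,2)\sim\frac{\ln\ln n}{3\ln n}.$$
*The last value is attained asymptotically by order-preserving minimax estimators.*

*(b) Let $p\ge3$. The estimator $\widehat\Sigma^L$ is order preserving, and $R(\widehat\Sigma^L,\Sigma)<K^{ml}$ for every $\Sigma$ and every $n\ge p$. For fixed $p$,*
$$\lim_{n\to\infty}\gamma(\widehat\Sigma^L,I)=\lim_{n\to\infty}\gamma_{\mathcal U}(n,p)=\frac{g_k}{k+1}.$$
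*This limit is also attained by minimax estimators.*

*(c) As $p\to\infty$, each of $g_k/(k+1)$, $\liminf_n\gamma_{\mathcal C}(n,p)$ and $\limsup_n\gamma_{\mathcal C}(n,p)$ equals*
$$\frac k{k+1}-\exp\Big\{-\frac{1-\ln2}4p^2+o(p^2)\Big\}.$$

We draw four consequences.

i. In two dimensions, the reduction at the identity improves from the $O(n^{-1/2})$ of (4) to the optimal logarithmic order.

ii. Like the estimators of Rajaratnam and Vincenzi, $\widehat\Sigma^G$ matches Stein's estimator at both extremes. It is fully pooled for close eigenvalues, and its divisors tend to $n\pm1$ for distant ones.

iii. For $p=2$, a scale-equivariant estimator that achieves a fixed percentage reduction at some $\Sigma$ cannot dominate the MLE once $n$ is large.

iv. No such obstruction exists for $p\ge3$. The limit in (b) is about $0.77$ for $p=3$ and $0.89$ for $p=4$, against ceilings of $5/6$ and $0.9$.

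## 5. Conclusions

Among scale-equivariant estimators, the conflict between dominance and a non-vanishing gain at the identity is specific to $p=2$. There it affects every estimator, and not only those covered by the pointwise approach. For $p\ge3$, that approach already recovers most of the available gain when $n$ is large.

For $p=2$ the pointwise approach misses the optimum by the unbounded factor $(\ln\ln n)/8$. This factor exceeds one only at astronomical sample sizes, so the construction in Proposition 3 is of theoretical interest only.

The dominance statements for (12) and (14) hold at every sample size, whereas the optimality statements are asymptotic. For fixed $p\ge3$, we have not determined the limit of $\gamma_{\mathcal C}(n,p)$. We have also not treated optimality when $p$ and $n$ grow together.

## Appendix A. Proof of Proposition 1

Let $\widehat\Sigma\in\mathcal C$ be orthogonally invariant. All bounds below are uniform in $\widehat\Sigma$. By (1) and Section 2.3,
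$$B(\theta):=\mathbb E_\theta\big[\eta b_\theta-h(\eta)\big]\ge K^{ml}-R(\widehat\Sigma,\Sigma)\ge0.$$
The integrand is at most $h^*(b_\theta)\le2\ln\cosh\delta$, which justifies the use of Fubini's theorem below.

**Step 1: a weight function.** Let $G_0=G(4\lambda/\sqrt n)$, so that $G_0\sim\lambda$. Put
$$\varpi=\min(1,G/G_0)^2,\qquad m(X)=\int f_\theta(X)\varpi(\theta)\,dA(\theta).$$
For large $n$, direct calculation gives
$$\int\varpi\,dA\le C,\qquad\int\frac{|\nabla\varpi|^2}\varpi\,dA=\frac{8\pi}{G_0},\qquad|\nabla\ln\varpi|\le\sqrt n,\qquad\varpi\ge\frac{ce^{-2\rho}}{\lambda^2}.$$

Under $f_\theta$, the variable $e^{2\sqrt n\delta}$ has bounded mean. Since $\varpi(\theta)/\varpi(X)$ lies between $e^{-\sqrt n\delta}$ and $e^{\sqrt n\delta}$, it follows that $m\ge c\varpi$. For the same reason, the posterior mean $\bar b=-\partial_\rho m/(nm)$ of $b_\theta$ satisfies $|\bar b|\le C/\sqrt n$.

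Also $m=1-o(1)$ on $|u|\le2\lambda$. If $|\vartheta|\le\lambda$ and $|u|>2\lambda$, then $\delta\ge\rho/2$. Consequently, for $|\vartheta|\le\lambda$,
$$\frac{f_\theta}m\le(1+o(1))\frac n{2\pi}\ \text{ everywhere},\qquad\frac{f_\theta}m\le n^{-3}\ \text{ on }|u|>2\lambda.\tag{A.1}$$

**Step 2: energy bounds.** Translation at unit speed along a geodesic through $X$ moves $\theta$ at speed at most $\cosh\delta$. Therefore
$$|\nabla m(X)|\le\int|\nabla\varpi|\cosh\delta\,f_\theta(X)\,dA(\theta).$$
The Cauchy–Schwarz inequality and $\mathbb E\cosh^2\delta=(n-1)/(n-3)$ give $\int|\nabla m|^2/m\,dA\le(8\pi+o(1))/\lambda$. Hence
$$0\le\int B\varpi\,dA=\int m\big[\eta\bar b-h(\eta)\big]dA\le\int m\,h^*(\bar b)\,dA\le\frac{8\pi+o(1)}{n^2\lambda}.\tag{A.2}$$
Using instead $\eta\bar b-h(\eta)\le\frac12h^*(2\bar b)-\frac12h(\eta)$, we get
$$\int m\,h(\eta)\,dA\le\frac C{n^2\lambda}.\tag{A.3}$$

**Step 3: the class $\mathcal U$.** If $F\le K^{ml}$, then (A.1) and (A.2) yield
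$$K^{ml}-R(\widehat\Sigma,I)\le(1+o(1))\frac n{2\pi}\int(K^{ml}-F)\,m\,dA\le\frac{4+o(1)}{n\lambda}.$$
Dividing by $K^{ml}\sim3/n$ proves the first assertion.

**Step 4: approximate band limitation.** Put $V(\vartheta)=n\mathbb E_\theta[\eta b_\theta]$, so that $V\ge nB\ge0$. By (A.1) and (A.3),
$$V\le nB+C/\lambda\quad\text{for }|\vartheta|\le\lambda.\tag{A.4}$$

Define the vector field $g(u)=\frac12\sqrt n\,\eta\,u/|u|$ for $|u|\le2\lambda$, and $g=0$ elsewhere. Split it as $g_1+g_2$ according to whether $|\eta|\le1$ or $|\eta|>1$. By (A.3) and the lower bound on $h$,
$$\|g_1\|_2\le C\lambda^{-1/2},\qquad\|g_2\|_1\le Cn^{-1/2}.$$
Set
$$\widetilde V(\vartheta)=2\int\langle g(u),u-\vartheta\rangle\varphi(u-\vartheta)\,du.$$
Then $\|\widetilde V\|_\infty\le C$, and $\widetilde V=V+o(1/\lambda)$ uniformly on $|\vartheta|\le\lambda$. For the latter, use (9) on $|u|\le2\lambda$. On $|u|>2\lambda$, use (A.1) and $\int m|\eta|\,dA\le C$.

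Fix $\varepsilon>0$ and let $\Omega^2=(1+\varepsilon)\ln\lambda$. Let $V_0$ be the part of $\widetilde V$ with frequencies $|\xi|\le\Omega$. The Fourier transform of $\widetilde V$ is bounded in modulus by $2|\xi|e^{-|\xi|^2/2}|\hat g(\xi)|$. Therefore
$$\|\widetilde V-V_0\|_\infty\le C\Omega^2e^{-\Omega^2/2}\big(\|g_1\|_2+\|g_2\|_1\big)=o(1/\lambda).$$

**Step 5: Siegel's inequality.** We use the following theorem (Siegel, 1935; see also Kolountzakis and Révész, 2003). If $\Phi\ge0$ is continuous and integrable on $\mathbb R^2$, and $\int\Phi(u)e^{-i\langle\xi,u\rangle}du=0$ for $|\xi|>\Omega'$, then
$$\Phi(0)\le\frac{\Omega'^2}{16\pi}\int\Phi.$$

Fix a Schwartz function $\chi$ with compactly supported Fourier transform, $0\le\chi\le\chi(0)=1$ and $\int\chi\le\varepsilon$. By Step 4, for a suitable $e_n=o(1/\lambda)$ and a suitable $C$, the function
$$\Phi=\chi\cdot\big(V_0+e_n+C|\vartheta|^2/\lambda^2\big)$$
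is nonnegative everywhere. Its frequencies have modulus at most $\Omega+O(1)$. Since $d\vartheta\le n\,dA$, (A.2) and (A.4) give
$$\int\Phi\le\frac{8\pi+C\varepsilon+o(1)}\lambda,$$
with $C$ independent of $\varepsilon$. Consequently,
$$n\big(K^{ml}-R(\widehat\Sigma,I)\big)\le V(0)\le(1+\varepsilon)(1+C\varepsilon+o(1))\frac{\ln\lambda}{2\lambda}.$$
Since $\ln\lambda/(2\lambda)\sim\ln\ln n/\ln n$, letting $\varepsilon\to0$ completes the proof. □

## Appendix B. Proof of Proposition 2

**The class $\mathcal U$.** Let $\xi$ be the centred vector of the $t_j$, and put $J=\prod_{i<j}\sinh\frac{t_i-t_j}2$. Under $\Sigma=I$, the density of $\xi$ is $m_IJ$, where $m_I\propto\prod_jx_j^{-n/2}$. Moreover, $\bar l$ is independent of $\xi$ and has mean $n$. Since $2\partial_j\ln m_I=n(1-1/x_j)$, equation (1) reads
$$K^{ml}-R(\widehat\Sigma,I)=\int\Big[\frac2n\langle z,\nabla m_I\rangle-m_I\sum_j\ell(z_j)\Big]J\,d\xi.$$

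Let $\chi\ge0$ be a compactly supported $C^1$ function of $\xi$. In (2), the coefficient of $z_j$ inside the bracket is $2\partial_j\ln J$, and $J$ vanishes when two eigenvalues coincide. Integration by parts therefore gives
$$0\le\int(K^{ml}-F)\chi J\,d\xi=\int\Big[\frac2n\langle z,\nabla\chi\rangle-\chi\sum_j\ell(z_j)\Big]J\,d\xi.$$
Add the two displays, put $m=m_I+\chi$, and maximize over $z$ pointwise. As $\sum_j\partial_jm=0$,
$$K^{ml}-R(\widehat\Sigma,I)\le\mathcal I_n(m):=-\int m\sum_j\ln\Big(1-\frac2n\partial_j\ln m\Big)J\,d\xi,\tag{B.1}$$
provided that the arguments of the logarithms are positive.

We have $\mathcal I_n(m_I)=K^{ml}-p\big(\ln(np)-\mathbb E\ln\chi^2_{np}\big)\sim k/n$. Rescale by $u=\sqrt{n/2}\,\xi$. Then $m_I/m_I(0)\to e^{-|u|^2/2}$ locally in $C^1$, and a multiple of $J$ converges to the Vandermonde determinant. That determinant has degree $p(p-1)/2$ on a space of dimension $p-1$. Radial integrals against it are therefore radial integrals in $\mathbb R^k$.

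Let $\varphi$ now be the standard normal density on $\mathbb R^k$. Take $\chi=m_I(0)\chi_0(|u|)/\varphi(0)$, where $\chi_0\ge0$ is a fixed, compactly supported, radial $C^1$ function. The proviso after (B.1) holds for large $n$. The integrands of $\mathcal I_n(m)$ and $\mathcal I_n(m_I)$ differ only on a fixed compact set of values of $u$. Hence
$$n\mathcal I_n(m)\to\mathcal I(\varphi+\chi_0),\qquad\mathcal I(\mu):=\int_{\mathbb R^k}\frac{|\nabla\mu|^2}\mu.$$

Let $\mu_*$ equal $\varphi$ for $|u|^2\le r$, and continue it continuously as a multiple of $|u|^{-r}$. Then $\mu_*$ is $C^1$ and $\mu_*\ge\varphi$. It is integrable because $r>k$.

Take $\chi_0$ to be $\mu_*-\varphi$ times the square of a smooth cutoff at a large radius. The integrand of $\mathcal I$ is subadditive in $\mu$, so $\mathcal I(\varphi+\chi_0)\to\mathcal I(\mu_*)$ as the radius grows.

Finally, put $a=-\nabla\ln\mu_*$. Integration by parts gives $\mathcal I(\mu_*)=\int(2\operatorname{div}a-|a|^2)\mu_*$. The expression in parentheses equals $2k-|u|^2$ for $|u|^2<r$ and vanishes outside. Thus $\mathcal I(\mu_*)=g_k$, which proves the first assertion.

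**The class $\mathcal C$.** Write $\Sigma=\exp(\sqrt{2/n}\,\vartheta)$, where $\vartheta$ is a symmetric matrix, viewed as a vector of $\mathbb R^{k+1}$ with the Frobenius norm. These experiments converge to the Gaussian shift $N(\vartheta,I_{k+1})$. For every fixed $N$, $n$ times the loss is at least
$$\min\Big\{\big|\sqrt{n/2}\,(\widehat\Sigma-I)-\vartheta\big|^2,N\Big\}-o(1).$$
We use the Hájek–Le Cam bound: for a finite prior, the lower limit of the integrated risks is at least the Bayes risk in the limit experiment (van der Vaart, 1998, Chapter 8). We then let $N\to\infty$.

Fix $\alpha\in(0,1]$. For the traceless part of $\vartheta$, use a unit mass at zero plus $\varepsilon N(0,(1+\alpha)I_k)$. Let $B_0$ be the unnormalized Bayes risk of this prior under squared error in $\mathbb R^k$. For the scale coordinate, use an independent normal prior, and let its variance tend to infinity.

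The risk of an estimator in $\mathcal C$ does not depend on the scale coordinate and is at most $K^{ml}$. Thus every sequence in $\mathcal C$ satisfies
$$\liminf_nnR(\widehat\Sigma,I)+\varepsilon(k+1)\ge B_0+1+\varepsilon.\tag{B.2}$$

Put $\kappa=(1+\alpha)/(2+\alpha)$. The Bayes rule is $\kappa P(u)u$, where $P(u)$ is the posterior probability of the normal component. It satisfies
$$P(u)\le\varepsilon(2+\alpha)^{-k/2}e^{\kappa|u|^2/2}.$$
Choose $\varepsilon$ so that the right side equals $\alpha/8$ at $|u|^2=(2+2\alpha)k$.

Under the normal component, $u\sim N(0,(2+\alpha)I_k)$ and $\mathbb E[\vartheta\mid u]=\kappa u$. For large $k$, therefore,
$$\frac{B_0}\varepsilon\ge(1+\alpha)k-2\kappa^2\,\mathbb E\big[P(u)|u|^2\big]\ge(1+\alpha)k-\frac{\alpha k}3-o(k)\ge\Big(1+\frac\alpha2\Big)k.$$
By (B.2), $\liminf_nnR(\widehat\Sigma,I)\ge1+\varepsilon\alpha k/2$. As $k\to\infty$,
$$-\frac{\ln\varepsilon}k\to\frac{(1+\alpha)^2}{2+\alpha}-\frac12\ln(2+\alpha).$$
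The right side tends to $(1-\ln2)/2$ as $\alpha\to0$. Since $k\sim p^2/2$, the second assertion follows. □

## Appendix C. The minimax constructions

**Proof of Proposition 3.** Fix $\varepsilon\in(0,1)$. Apply (11) with $M=3-\frac12\ln(\tau^2+\frac1{4n})$, and write $v_0=\tau/2-M'/M$. In the disc coordinate $\tau$, the hyperbolic Laplacian is $(1-\tau^2)^2/4$ times the Euclidean one. Hence $\sigma[v_0]\ge0$ everywhere, and on $|u|\le3\lambda$,
$$\sigma[v_0]\ge(1-o(1))\frac{2\pi n}\lambda q_0(u),\qquad q_0(u)=\frac1{\pi(1+|u|^2)^2}.\tag{C.1}$$

Choose a radial function $P\ge0$ whose Fourier transform is smooth and supported in the unit disc, with
$$\int P=1,\qquad P(0)\ge\frac{1-\varepsilon}{16\pi}.$$
For example, take a normalized square of the inverse Fourier transform of a smooth approximation to the indicator of the disc of radius $1/2$.

Let $\Omega^2=(1-\varepsilon)\ln\lambda$, and define the radial function $q$ by $\hat q(\xi)=\hat P(\xi/\Omega)e^{|\xi|^2/2}$. Then
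$$\int q=1,\qquad(q*\varphi)(\vartheta)=\Omega^2P(\Omega\vartheta)\ge0.$$
Integrating by parts in the inversion formula gives
$$|q(u)|\le\Lambda(1+|u|)^{-6},\qquad\Lambda=C\Omega^8e^{\Omega^2/2}=o(\sqrt\lambda).$$

Choose $c_n=1+o(1)$ so that $c_nq-q_0$ has integral zero over $|u|\le\lambda$. Define
$$v_1=\frac{1-\varepsilon}{\lambda\sinh\rho}\int_{|u'|\le|u|}(c_nq-q_0)\,du'\quad\text{for }|u|\le\lambda,$$
and $v_1=0$ elsewhere. Our estimator is (7) with $\eta=2\eta_*(v_0+v_1)$.

This $\eta$ is bounded and Lipschitz. On $|u|\le\lambda$,
$$\mathcal Dv_1=(1-\varepsilon)\frac{2\pi n}\lambda\frac\rho{\sinh\rho}(c_nq-q_0),\qquad|v_1|\le\frac{C\Lambda\sqrt n\,|u|}{\lambda(1+|u|^2)^2},\qquad v_0\le\frac{C\sqrt n\,|u|}{\lambda(1+|u|^2)}.$$
For $|u|>\lambda$ we have $v_0\le\tau/2+1/(2\sinh\rho)$. Thus $|\eta|=o(\rho)$ uniformly, and the estimator preserves order for large $n$.

The same bounds show that $|v_1|(2v_0+|v_1|)=o(nq_0/\lambda)$. Together with (C.1), this gives, everywhere and for large $n$,
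$$\sigma[v_0+v_1]\ge\frac{2\pi n}\lambda\Big[\frac\varepsilon2q_0\mathbf 1\{|u|\le3\lambda\}+(1-\varepsilon)c_n\frac\rho{\sinh\rho}\,q\,\mathbf 1\{|u|\le\lambda\}\Big].\tag{C.2}$$
By (10), minimaxity follows if the bracket has nonnegative expectation for every $\theta$.

Suppose first that $|\vartheta|\le2\lambda$. By (9), the first term has expectation at least $c\varepsilon\lambda^{-4}$. The second has expectation
$$(1-\varepsilon)c_n\Omega^2P(\Omega\vartheta)+O(\Lambda\lambda^{-6})+O(\Lambda\lambda^4/n).$$
The main term is nonnegative and the errors are $o(\lambda^{-4})$. The sum is therefore positive.

Suppose next that $|\vartheta|>2\lambda$. Consider the geodesic disc of radius $n^{-1/2}$ centred on the segment from the origin to $\theta$, at $|u|=3\lambda/2$. Each of its points is closer to $\theta$, by at least $(\lambda/2-1)/\sqrt n$, than each point of $\{|u|\le\lambda\}$.

Since $\cosh(a+b)\ge\cosh a\cosh b$ for $a,b\ge0$, the density $f_\theta$ on $\{|u|\le\lambda\}$ is at most $e^{-c\lambda^2}$ times its minimum on the disc. Relative to that minimum, and up to a common factor, the disc contributes at least $c\varepsilon\lambda^{-4}$ to the expectation. The second term contributes at most $C\Lambda e^{-c\lambda^2}$ in absolute value. The expectation is again positive, so the estimator is minimax.

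At $\vartheta=0$, (10) and (C.2) give
$$K^{mm}-R(\widehat\Sigma,I)\ge(1-o(1))\frac{8\pi}{n\lambda}(1-\varepsilon)^2\frac{\Omega^2}{16\pi}=\big((1-\varepsilon)^3-o(1)\big)\frac{\ln\ln n}{n\ln n}.$$
Letting $\varepsilon$ tend to zero sufficiently slowly with $n$ proves the proposition. □

**Proof of Proposition 4.** For a large constant $a=a(p)$, put
$$W(Y)=\frac{2r}{nY(1+a\sqrt Y)},\qquad w=\min\big\{1,(W(Y)-W(1))_+\big\},\qquad z=(1-w)z^0+wy.$$
The functions $\ln(1+z_j)$ are bounded and Lipschitz. We show that $F\le K^{mm}$ for large $n$. Constants below depend on $p$ but not on $a$.

Where $w=0$, the claim is (3). Where $w=1$, we have $nY\le2r$, so (6) gives
$$n(F-K^{ml})\le-2k+r+o(1)=-4+o(1).$$
This suffices because $n(K^{ml}-K^{mm})\to0$.

Where $0<w<1$, we have $c/n\le Y\le1$ for large $n$. In this region,
$$T\ge c/n^2,\qquad|z^0|\le C/n,\qquad|\nabla Y|\le C\sqrt Y,\qquad|y|^2=Y\big(1+O(\sqrt Y)\big).$$
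Equations (2), (3) and (6) give the identity
$$\begin{aligned}n(F-K^{mm})={}&-n(1-w)T-w\big[2k+(p+1)Y\big]+nw(K^{ml}-K^{mm})\\&+2\langle y-z^0,\nabla w\rangle+n\sum_j\big[\ell(z_j)-(1-w)\ell(z_j^0)\big].\end{aligned}$$

Put $\beta=a\sqrt Y/(1+a\sqrt Y)$, so that $-YW'/W=1+\beta/2$. The third term on the right is at most $CW\sqrt Y$. By (5), the fourth is at most $W(4+2\beta+C\sqrt Y)$.

For the fifth, convexity gives $\ell((1-w)z_j^0)\le(1-w)\ell(z_j^0)$. A Taylor expansion about $(1-w)z_j^0$ then bounds it by
$$\tfrac12nw^2Y(1+C\sqrt Y)+Cw\sqrt Y\le W\big[r(1-\beta)+C\sqrt Y\big].$$
Using $w=W-W(1)$ and $2k=r+4$, we obtain
$$n(F-K^{mm})\le-\frac{c(1-w)}n+2kW(1)-W\big[(r-2)\beta-C_1\sqrt Y\big]$$
for a constant $C_1$.

Take $a\ge2C_1$. If $\sqrt Y\le1/(2C_1)$, then $C_1\sqrt Y\le\beta$. Otherwise $W\le C/(na)$. Since $r\ge6$, in both cases
$$n(F-K^{mm})\le-\frac{c(1-w)}n-3W\beta+\frac C{na}.$$
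If $w\le1/2$, the right side is negative once $a$ is large. If $w>1/2$, then $W\beta\ge c/\sqrt n$, and it is negative once $n$ is large. The estimator is therefore minimax and belongs to $\mathcal U$.

For every $r'<r$ and large $n$, it is fully pooled on $\{nY/2\le r'\}$. The argument leading to (15) then applies unchanged. □
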